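\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\reg}{\operatorname{reg}}
\newcommand{\Ind}[1]{\mathbb{I}\{#1\}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\title{Distributed Multi-Agent Contextual Bandits Over Random Networks:\\
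The Price of Heterogeneity Is $N^{1/4}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $N$ agents who play a $K$-armed contextual bandit for $T$ rounds and communicate over an Erd\H{o}s--R\'enyi random network with link probability $p$ and a base graph of diameter $D$. Each agent has its own reward function in a known class $\F$, and regret is measured against the average of these functions. Without contexts, heterogeneous agents are known to match the regret of one learner with $NT$ observations, up to a network term. We show that this fails for general reward classes, and we determine what replaces it. We give a distributed algorithm that accesses $\F$ only through least squares and has global regret $O\big(N^{3/4}\sqrt{KT\log|\F|}+N(D+\log N)/p\big)$, without knowing $p$, the base graph or $T$. The first term exceeds the regret of identical agents by a factor $N^{1/4}$. We prove that this term is minimax optimal, even for a central controller that sees all the data, once $|\F|$ is at least polynomial in $NK$ and $T\ge K\log|\F|$. The lower bound matches it up to a constant for fixed $K$, and up to $\log^{1/4}(eN)$ uniformly in $K$. The same loss occurs for sparse linear rewards. We also find the optimal dependence on the level of heterogeneity, and show that for classes with metric entropy $\delta^{-\gamma}$ the worst-case loss is polynomial in $N$ when $\gamma<2$ and disappears when $\gamma>2$.
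\end{abstract}

\section{Introduction}

In a heterogeneous multi-agent bandit, each of $N$ agents observes rewards from its own distribution, but all of them are judged by the average reward across the network \citep{zhu2021,xu2023}. The model describes, for example, hospitals that must find the best treatment for the combined population while each sees only its own patients. No agent can solve the problem alone, because its own rewards are a biased view of the objective.

Recent work has shown that this bias costs surprisingly little. \citet{liu2025} let the agents communicate over a connected base graph whose edges are independently active with probability $p$ in each round. For every $p>0$, they bound the regret of the whole system by the optimal regret of a \emph{single} learner plus a network term. Related results hold on fixed graphs \citep{zhang2025} and for adversarial and linear rewards \citep{qiu2026}. In each case the statistical part of the regret enjoys a \emph{linear speedup}: $T$ observations from each of $N$ different agents are as useful as $NT$ observations of the average reward.

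\citet{liu2025} name contextual bandits as a next step. There, each mean reward is a function of a context and an arm, and belongs to a known class $\F$. If all agents have the same function, linear speedup persists and the global regret is $\widetilde O(\sqrt{KNT\log|\F|})$ \citep{shi2024}. If they have different functions $f_1,\dots,f_N\in\F$, a new obstacle appears: the target $\bar f=\frac1N\sum_if_i$ need not belong to $\F$. An average of sparse models is not sparse, and an average of small decision trees is not a small tree. The obstacle is invisible in the results above, whose model classes are convex.

Neither of the obvious remedies is satisfactory. Regression over all $|\F|^N$ possible averages gives regret $\widetilde O(N\sqrt{KT\log|\F|})$, so the regret per agent does not improve with $N$ at all. Regression over the convex hull of $\F$ has a slow rate, which leads to regret of order $T^{3/4}$. This raises the following question: \emph{Can heterogeneous agents match the regret of identical agents for a general reward class, and if not, how much does collaboration gain?}

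\paragraph{Contribution.}
The answer to the first part is no. For stochastic contexts, the optimal global regret grows as $N^{3/4}$, so each of $N$ heterogeneous agents learns as fast as it would in a group of $\sqrt N$ identical agents.

Methodologically, we introduce a two-stage estimator of $\bar f$. Each agent fits its own model, and the agents then jointly correct the average of these fits with $\lceil\sqrt N\rceil$ greedy steps. With $n$ samples per agent, the squared error is $O(\log|\F|/(n\sqrt N))$. Combined with inverse gap weighting, this gives global regret
\[
O\Big(N^{3/4}\sqrt{KT\log|\F|}+\frac{N(D+\log N)}{p}\Big)
\]
for every finite class, every connected base graph and every $p\in(0,1]$ (Theorem~\ref{thm:upper}).

Analytically, we prove that the first term is necessary even when communication is free (Theorem~\ref{thm:lower}). One construction matches it up to a constant for fixed $K$. A second matches it up to $\log^{1/4}(eN)$ for all $K$. We then obtain matching bounds for bounded heterogeneity, sparse linear models and nonparametric classes. Table~\ref{tab} summarizes the rates.

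\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{lcc}
\toprule
Reward class & Identical agents & Heterogeneous agents\\
\midrule
$|\F|\le M$ & $\sqrt{NT\log M}$ & $N^{3/4}\sqrt{T\log M}$\\
$s$-sparse linear, dimension $d$ & $\sqrt{NTs}$ & $\sqrt{NT\min\{d,s\sqrt N\}}$\\
Entropy $\delta^{-\gamma}$, $\gamma<2$ & $(NT)^{\frac{1+\gamma}{2+\gamma}}$ & $N^{3/4}\,T^{\frac{1+\gamma}{2+\gamma}}$\\
Entropy $\delta^{-\gamma}$, $\gamma>2$ & $(NT)^{\frac{1+\gamma}{2+\gamma}}$ & $(NT)^{\frac{1+\gamma}{2+\gamma}}$\\
\bottomrule
\end{tabular}
\caption{Order of the minimax global regret for fixed $K$ and large $T$, in the worst case over classes of each kind. The first row assumes that $M$ is at least polynomial in $N$. The second row holds up to logarithmic factors and the others up to constants.}
\label{tab}
\end{table}

\section{Related Works}

\paragraph{Distributed multi-agent multi-armed bandit.}
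The average-reward objective was studied on fixed graphs by \citet{zhu2021} and \citet{zhang2025}, and on random graphs by \citet{xu2023} and \citet{liu2025}. We take our network model and our notion of regret from the last of these. \citet{qiu2026} treat adversarial and linear losses, \citet{li2022} a continuum of arms with a server, and \citet{peng2026} non-stationary rewards. Like us, \citet{peng2026} relays records by flooding. These works do not consider contexts with a general reward class.

\paragraph{Contextual bandits with general reward classes.}
Inverse gap weighting is due to \citet{abe1999}. It was turned into a reduction to regression by \citet{foster2020} and \citet{simchilevi2022}, and our Lemma~\ref{lem:individual} adapts the argument of the latter. The closest work to ours is \citet{shi2024}, who federate this reduction. Their main results assume a reward function common to all agents, and their personalized extension lets each agent pursue its own rewards. Shared parameters or personal objectives also underlie the linear models of \citet{wang2022}, \citet{huang2023} and \citet{blaser2024}. The lower bound that our problem inherits from a single learner is $\Omega(\sqrt{KNT\log|\F|/\log K})$ \citep{agarwal2012}. For adversarial expert advice, \citet{chase2025} closed the corresponding $\log K$ gap.

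\paragraph{Aggregation and estimation of sums.}
Our estimator uses Maurey's sampling argument \citep{pisier1981} in its greedy form \citep{jones1992,barron1993,lee1996}. The same tool gives the slow rate of convex aggregation \citep{tsybakov2003}, and multiscale versions of it bound the entropy of convex hulls \citep{carl1997}. \citet{lecue2009} localize on one half of a sample and convexify on the other. We localize around $N$ different centers, one per agent. Averaging local fits is known to leave a bias \citep{rosenblatt2014}, which is what our second stage reduces. The lower bounds build on the fact that $\sqrt N$ weak signals can hide among $N$ observations \citep{ingster2003,collier2017}. \citet{collier2017b} study a related sum of vectors, most of which are zero. We also use the soft covering idea of \citet{wyner1975} and \citet{han1993}.

\section{Setting and Notations}

\paragraph{General Notations.}
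We write $[n]=\{1,\dots,n\}$, $e_j$ for a standard basis vector and $\Ind{\cdot}$ for an indicator. Logarithms are natural. For a distribution $\nu$, let $\|g\|_\nu^2=\E_{z\sim\nu}\,g(z)^2$. For a sample $S$ of pairs $(z,y)$, let $\widehat L_S(g)=\frac1{|S|}\sum_{(z,y)\in S}(g(z)-y)^2$. A $\delta$-net is always taken in the supremum norm. The letters $c,C$ denote positive constants, universal unless stated otherwise.

\paragraph{Multi-Agent Contextual Bandit.}
There are $N\ge1$ agents and $K\ge2$ arms. In round $t$, agent $i$ observes a context $x_i(t)\in\mathcal X$, drawn independently of everything before it from an unknown distribution $\mathcal D$. It selects an arm $A_i(t)$ and receives a local reward $X_i(t)\in[0,1]$. Given the context $x$ and the arm $a$, this reward is drawn independently from a fixed distribution with mean $f_i(x,a)$.

\begin{assumption}[Local Realizability]\label{ass:real}
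The functions $f_1,\dots,f_N$ belong to a known class $\F$ of measurable maps $\mathcal X\times[K]\to[0,1]$, with $|\F|\ge2$.
\end{assumption}

\begin{assumption}[Erd\H{o}s--R\'enyi Random Graph]\label{ass:graph}
The base graph $\G$ on $[N]$ is connected and has diameter $D$. The graph $\G_t$ of round $t$ contains each edge of $\G$ with probability $p\in(0,1]$, independently across edges and rounds and independently of contexts and rewards.
\end{assumption}

At the end of round $t$, neighbors in $\G_t$ exchange messages, whose length we do not restrict. Each agent knows $N$ and its own index. The global mean reward is $\bar f=\frac1N\sum_if_i$. The individual and global regrets of an algorithm $\pi$ are
\[
\Reg_{i,T}(\pi)=\E\sum_{t=1}^T\Big[\max_{a}\bar f(x_i(t),a)-\bar f(x_i(t),A_i(t))\Big],
\qquad
\Reg_T(\pi)=\sum_{i\in[N]}\Reg_{i,T}(\pi).
\]
With a single context and $\F=[0,1]^K$, this is the problem of \citet{liu2025}. The network enters our bounds through
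\[
\tau^*=\frac{2D+4\log N+3}{p}.
\]

\section{Algorithm: \texttt{Residual-Corrected Gap Weighting}}

Our algorithm, RCGW, has two parts: an estimator of $\bar f$, and an epoch scheme that turns estimates into actions.

\paragraph{Residual correction.}
Let $\F$ be finite and let $\nu$ be a distribution on $\mathcal X\times[K]$. Suppose each agent holds a \emph{batch} of $2n$ independent pairs $(z,y)$, where $z\sim\nu$ and $y$ is its local reward at $z$, and that the batches are independent. Split the batch of agent $i$ into halves $S_i$ and $S_i'$, and pool the second halves into a sample $S'$ of size $nN$. The first stage computes
\[
\hat f_i\in\arg\min_{f\in\F}\widehat L_{S_i}(f),\qquad
g^{(0)}=\frac1N\sum_{i}\hat f_i,\qquad
\mathcal A=\{g^{(0)}+f-\hat f_i:\ f\in\F,\ i\in[N]\}.
\]
The second stage sets $m=\lceil\sqrt N\rceil$ and $\alpha_l=2/(l+1)$, and for $l=1,\dots,m$ computes
\begin{equation}\label{eq:greedy}
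g^{(l)}\in\arg\min\big\{\widehat L_{S'}(g):\ g=(1-\alpha_l)g^{(l-1)}+\alpha_l\phi,\ \phi\in\mathcal A\big\}.
\end{equation}
The output is $g^{(m)}$. Ties are broken by a fixed rule. For each $i$, the minimization over $f$ in \eqref{eq:greedy} is a least squares problem over $\F$ with modified real-valued targets. The estimator therefore needs $N(m+1)$ least squares calls.

The reason it works is that $\bar f$ is exactly the average of the $N$ elements $g^{(0)}+f_i-\hat f_i$ of $\mathcal A$, and these elements are close together. Their variance is $O(\log|\F|/n)$, however different the $f_i$ are. So $m$ greedy steps approximate $\bar f$ with squared error $O(\log|\F|/(nm))$. Choosing these steps from $nN$ samples costs $O(m\log|\F|/(nN))$, and the two errors balance at $m=\sqrt N$.

\paragraph{Epochs.}
The epoch scheme accepts any deterministic estimator that maps $N$ batches to a bounded function $\hat g$. We say that the estimator has \emph{rate} $(R,\beta)$, where $R>0$ and $0<\beta\le\frac12$, if
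\[
\E\|\hat g-\bar f\|_\nu^2\le R\,n^{-2\beta}\qquad\text{for every $\nu$ and every $n\le T$.}
\]
For epochs $r=1,2,\dots$ set
\[
n_r=2^{r-1}\big\lceil(KR)^{1/(2\beta)}\big\rceil,\qquad
\rho_r=\sqrt{KR}\;n_r^{-\beta},\qquad \eta_r=K/\rho_r .
\]
Given the estimate $\hat g_r$, let $\hat a_r(x)$ be the first arm maximizing $\hat g_r(x,\cdot)$. The policy of epoch $r$ is
\begin{equation}\label{eq:igw}
q_r(a\mid x)=\frac1{K+\eta_r\big(\hat g_r(x,\hat a_r(x))-\hat g_r(x,a)\big)}\qquad\text{for }a\ne\hat a_r(x),
\end{equation}
with the remaining probability placed on $\hat a_r(x)$.

\begin{algorithm}[ht]
\caption{\texttt{Residual-Corrected Gap Weighting} for Agent $i\in[N]$}
\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $N$, $K$, and an estimator with rate $(R,\beta)$
\STATE \textbf{Initialization:} $r\leftarrow1$, $\hat g_1\leftarrow0$, an empty store of batches
\FOR{$t=1,2,\dots$}
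\STATE Observe $x_i(t)$, play $A_i(t)\sim q_r(\cdot\mid x_i(t))$, and receive $X_i(t)$
\STATE If the own batch of epoch $r$ has fewer than $2n_r$ observations, add this one, and put the batch in the store once it is full
\STATE Send the store to the neighbors in $\G_t$, and add the batches received from them
\IF{the store contains the batches of epoch $r$ of all $N$ agents}
\STATE Apply the estimator to them to obtain $\hat g_{r+1}$, and set $r\leftarrow r+1$
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

Agents enter an epoch at different times, but they all use the same policy in it. Their batches thus share one distribution $\nu$, as the estimator requires. An agent advances when the batches arrive, so it needs no knowledge of $p$ or $\G$.

\section{Regret Analyses}\label{sec:analysis}

We first bound the regret of Algorithm~\ref{alg}, and then prove that its leading term is essentially optimal. The proofs are in Appendix~\ref{app:main}.

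\subsection{Upper Bound}

The first lemma gives the error of residual correction. It allows $\F$ to be a net of the true class.

\begin{lemma}\label{lem:est}
Let $\F$ be finite, and suppose each $f_i$ is within $\delta\ge0$ of a member of $\F$ in the supremum norm. For every $\nu$ and $n$, the output of \eqref{eq:greedy} satisfies
\[
\E\|g^{(m)}-\bar f\|_\nu^2\le\frac{720\log|\F|}{n\sqrt N}+26\,\delta^2 .
\]
\end{lemma}

The second lemma converts an estimation rate into a regret bound.

\begin{lemma}\label{lem:individual}
Under Assumption~\ref{ass:graph}, Algorithm~\ref{alg} with an estimator of rate $(R,\beta)$ satisfies, for every agent $i$,
\[
\Reg_{i,T}\le C\Big(\sqrt{KR}\;T^{1-\beta}+\tau^*/\beta\Big).
\]
\end{lemma}

Taking $\delta=0$, $R=720\log|\F|/\sqrt N$ and $\beta=\frac12$, and summing over agents, gives the main upper bound.

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{ass:real} and~\ref{ass:graph} hold with $\F$ finite. For every $T$, Algorithm~\ref{alg} with residual correction satisfies
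\[
\Reg_T(\textnormal{RCGW})\le C\Big(N^{3/4}\sqrt{KT\log|\F|}+N\tau^*\Big).
\]
The algorithm does not use $p$, $\G$, $\mathcal D$ or $T$.
\end{theorem}

Variants of the estimator cover three further settings.

\begin{corollary}\label{cor:upper}
Let Assumptions~\ref{ass:real} and~\ref{ass:graph} hold. With a suitable estimator, which may depend on $T$ and on the parameters below, the global regret of Algorithm~\ref{alg} is at most $CN\tau^*$ plus the following.

1) \emph{Bounded heterogeneity.} If $|\F|\le M$ and $\max_{i,j}\|f_i-f_j\|_\infty\le\zeta$:
\[
C\sqrt{KNT\log M}\;\min\Big\{N,\ 1+\frac{\zeta^2NT}{\log M}\Big\}^{1/4}.
\]

2) \emph{Sparse linear rewards.} If $\F$ consists of the $[0,1]$-valued functions $\frac12(1+\ip{\theta}{\varphi(x,a)})$, where $\varphi$ is a known map into $[-1,1]^d$ and $\theta\in[-1,1]^d$ has at most $s\le d$ nonzero entries:
\[
C\sqrt{KNT\min\{d,s\sqrt N\}\log(2dNT)} .
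\]

3) \emph{Polynomial entropy.} If for every $\delta\in(0,1]$ the class $\F$ contains a $\delta$-net of size at most $\exp(c_\F\,\delta^{-\gamma})$, where $\gamma>0$ and $\gamma\ne2$:
\[
C\sqrt K\;N^{\max\{\frac34,\frac{1+\gamma}{2+\gamma}\}}\;T^{\frac{1+\gamma}{2+\gamma}} .
\]
In the last case the constants depend on $c_\F$ and $\gamma$.
\end{corollary}

\begin{remark}[Comparison of Regret Bounds]
If $\F$ is convex, then $\bar f\in\F$, and least squares on the pooled sample over a net of $\F$ has error of order $1/(nN)$ times the log-size of the net (Lemma~\ref{lem:ls}). Lemma~\ref{lem:individual} then gives linear speedup, in line with \citet{liu2025} and \citet{qiu2026}. For a general class, Theorem~\ref{thm:upper} improves by $N^{1/4}$ on applying the reduction of \citet{simchilevi2022} and \citet{shi2024} to the class of all averages.
\end{remark}

\begin{remark}[Regret and Communication]
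The network term $N\tau^*$ does not depend on $T$, $K$ or $\F$. It is of lower order once $T\ge\sqrt N(\tau^*)^2/(K\log|\F|)$. The network term of \citet{liu2025} grows with $\log T$ and $K$, but their messages contain only $O(K)$ numbers, whereas ours contain batches. We do not claim that $N\tau^*$ is optimal on every graph.
\end{remark}

\subsection{Lower Bound}

Our lower bounds hold for policies that face no communication constraint.

\begin{definition}[Centralized Policy]
A centralized policy knows $\F$, $\mathcal D$ and $T$. In each round it serves the agents in the order $1,\dots,N$. It chooses each arm using the current context, all earlier observations of all agents, and internal randomness. We write $\mathfrak R_T(\F)$ for the infimum of $\sup_{f_1,\dots,f_N\in\F}\Reg_T(\pi)$ over such policies, when rewards are Bernoulli and contexts are uniform on a finite set $\mathcal X$.
\end{definition}

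Every distributed algorithm, for any $\G$ and $p$, is a centralized policy, since the graphs can be treated as internal randomness. We use two families of instances.

\begin{definition}[Block Instance]\label{def:block}
Fix integers $s,m\ge1$ and $\eps\in(0,1)$. A context is a pair $(b,u)\in[s]\times\{\pm1\}^m$, consisting of a block and a feature vector. For $\theta\in\Theta:=\{\pm e_1,\dots,\pm e_m\}^s$, let
\[
f_\theta((b,u),a)=\tfrac12\big(1+\eps\,\Ind{a=1}\ip{\theta_b}{u}\big).
\]
\end{definition}

In each block, an agent responds to one of the $m$ features. Suppose $m$ is of order $\sqrt N$, and each agent's signal in a block is a small multiple of its sampling noise. About $\sqrt N$ agents respond to a given feature, and the learner cannot tell which. Their combined signal is then masked by the noise of all $N$ agents, so its sign cannot be learned.

The full family has $\log|\Theta|=s\log(2m)$, which would cost a logarithmic factor in the bound. We avoid this by showing that a random subfamily of size $O(N^36^s)$ is just as hard. Put $m_N=\max\{1,\lfloor\sqrt N/8\rfloor\}$, so that $\sqrt N/16\le m_N\le\sqrt N$.

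\begin{lemma}\label{lem:block}
Let $m\le m_N$, $sm^2\le NT$ and $\eps^2=2^{-11}sm^2/(NT)$. There is a class $\F\subseteq\{f_\theta:\theta\in\Theta\}$ with $|\F|\le512N^36^s$ and
\[
\mathfrak R_T(\F)\ge2^{-11}\sqrt{smNT}.
\]
If $m=1$, the bound holds even when all agents are required to have the same function.
\end{lemma}

To gain a factor $\sqrt K$, we must hide which arm is informative. Choosing one random arm per block is not enough for our argument. An agent could concentrate its pulls on a few arms and lift its signal above the noise. We therefore let the informative arm change with every context, according to a secret key.

\begin{definition}[Keyed Instance]\label{def:key}
Fix integers $s,m,H\ge1$ and $\eps\in(0,1)$, and let $\mathcal J=[m]\times[8N^3]$. A context is a triple $(b,u,k)\in[s]\times\{\pm1\}^{\mathcal J}\times[K]^H$. For a key $h\in[H]$ and $\theta\in\mathcal J^s$, let
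\[
f_{h,\theta}((b,u,k),a)=\tfrac12\big(1+\eps\,\Ind{a=k_h}\,u_{\theta_b}\big).
\]
\end{definition}

A decision rule can be noticeably correlated with only a few keys. We show that the pooled data do not reveal enough about the true key to make it one of those few.

\begin{lemma}\label{lem:key}
Let $\ell=\log(eN)$, $s\ge1$ and $T>Ks$. There is a class $\F$ of keyed functions with $\log|\F|\le27s\ell+2\log K$ and
\[
\mathfrak R_T(\F)\ge\tfrac1{23}\,N^{3/4}\ell^{1/4}\sqrt{KsT}.
\]
\end{lemma}

The two lemmas combine into the main lower bound.

\begin{theorem}\label{thm:lower}
For all $N\ge1$, $K\ge2$, $M\ge(eNK)^{54}$ and $T\ge K\log M$, there is a class $\F$ with $|\F|\le M$ and
\[
\mathfrak R_T(\F)\ge c\,\frac{N^{3/4}\sqrt{KT\log M}}{\min\{\sqrt K,\ \log^{1/4}(eN)\}} .
\]
\end{theorem}

\begin{corollary}\label{cor:lower}
In each setting of Corollary~\ref{cor:upper} there is a class on which every centralized policy has worst-case regret at least the following.

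1) If $M\ge(512N^3)^2$ and $T\ge\log M$: $\ c\sqrt{NT\log M}\,\min\{N,1+\zeta^2NT/\log M\}^{1/4}$.

2) If $T\ge s$: $\ c\sqrt{NT\min\{d,s\sqrt N\}}$.

3) If $c_\F\ge1$ and $T^{\gamma/(2+\gamma)}\ge18\log(eN)$: $\ c\,N^{\max\{\frac34,\frac{1+\gamma}{2+\gamma}\}}\,T^{\frac{1+\gamma}{2+\gamma}}$.
\end{corollary}

\begin{remark}[Comparison with Upper Bounds]
Theorems~\ref{thm:upper} and~\ref{thm:lower} determine the exponents of $N$, $K$, $T$ and $\log|\F|$ simultaneously. Part 1 of the corollaries shows how little heterogeneity is needed. Linear speedup begins to fail at $\zeta\asymp\sqrt{\log M/(NT)}$, and the full factor $N^{1/4}$ is paid at $\zeta\asymp\sqrt{\log M/T}$.

We have not optimized the exponent $54$, but some polynomial condition on $M$ is necessary. There are at most $(N+1)^{|\F|}$ possible averages, so pooled least squares has leading term $O(\sqrt{KNT|\F|\log(N+1)})$. This is smaller when $|\F|$ is well below $\sqrt N$.
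\end{remark}

\section{Conclusion and Future Work}

Heterogeneous agents match the regret of identical agents when the reward class is convex, but not in general. In the worst case over finite classes they lose a factor $N^{1/4}$, up to $\log^{1/4}(eN)$ when $K$ grows, and no amount of communication recovers it. A least squares algorithm attains this rate on every Erd\H{o}s--R\'enyi network, with an additive network cost that is independent of the horizon.

Besides the remaining logarithmic gap, we leave three questions open. Our lower bounds are worst-case over classes, and a characterization for each individual class is not known. We assume that contexts are i.i.d.\ with a common distribution, so drifting and agent-specific contexts remain to be treated. Finally, we do not know how short the messages can be made without losing the rate.

\appendix

\section{Auxiliary results}

The first lemma is the standard bound for least squares, written for observations with different regression functions.

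\begin{lemma}\label{lem:ls}
Let $S$ consist of independent pairs $(z_l,y_l)$, $l\in[n]$, with $z_l\sim\nu$, $y_l\in[0,1]$ and $\E[y_l\mid z_l]=\mu_l(z_l)$. Put $\mu=\frac1n\sum_l\mu_l$, and let $\HH$ be a finite class of functions with values in $[-1,2]$. Then $\E[\widehat L_S(g)-\widehat L_S(\mu)]=\|g-\mu\|_\nu^2$ for each fixed bounded $g$, and every data-dependent $\hat g\in\HH$ satisfies
\[
\E\|\hat g-\mu\|_\nu^2\le2\,\E\big[\widehat L_S(\hat g)-\widehat L_S(\mu)\big]+\frac{36\log|\HH|}{n}.
\]
If $\hat g$ minimizes $\widehat L_S$ over $\HH$, the first term on the right is at most $2\min_{g\in\HH}\|g-\mu\|_\nu^2$.
\end{lemma}

\begin{proof}
Fix $g$ and let
\[
\xi_l=(g(z_l)-y_l)^2-(\mu(z_l)-y_l)^2=(g-\mu)(z_l)\,\big(g(z_l)+\mu(z_l)-2y_l\big).
\]
All $z_l$ have the same law, so $\frac1n\sum_l\E\xi_l=\|g-\mu\|_\nu^2$. For $g\in\HH$ we also have $\xi_l\ge-1$ and $\E\xi_l^2\le9\|g-\mu\|_\nu^2$. Since $e^x\le1+x+x^2$ for $x\le1$,
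\[
\E\exp\Big(-\frac1{18}\sum_l\xi_l\Big)\le\exp\Big(-\frac n{36}\|g-\mu\|_\nu^2\Big).
\]
Thus $U_g=\frac n{36}\big(\|g-\mu\|_\nu^2-2(\widehat L_S(g)-\widehat L_S(\mu))\big)$ has $\E e^{U_g}\le1$. Jensen's inequality gives $\E\max_{g\in\HH}U_g\le\log|\HH|$, which is the stated bound. The last claim follows by comparing $\hat g$ with the best fixed $g\in\HH$.
\end{proof}

Let $\Phi(t)$ be the least $j$ such that every agent can reach every other along a path that crosses at most one edge in each of $\G_{t+1},\dots,\G_{t+j}$, in this order.

\begin{lemma}\label{lem:flood}
If $t$ is a finite stopping time of the sequence $(\G_1,\G_2,\dots)$, then $\E\,\Phi(t)\le\tau^*$.
\end{lemma}

\begin{proof}
The graphs after $t$ are again i.i.d., so we may take $t=0$. A message on a fixed shortest path advances in each round with probability $p$, independently of the past. It fails to arrive within $j$ rounds with probability at most
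\[
\PP(\mathrm{Bin}(j,p)<D)\le e^D\big(1-p+p/e\big)^j\le e^{D-pj/2}.
\]
A union bound over pairs gives
\[
\E\,\Phi(0)\le1+\int_0^\infty\min\{1,N^2e^{D-px/2}\}\,dx=1+\frac{2(D+2\log N+1)}p\le\tau^*.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:khin}
Let $u$ be a vector of independent uniform signs. If $\|w\|_1=1$ and $w$ has at most $m$ nonzero entries, then $\E|\ip wu|\ge1/(2\sqrt m)$.
\end{lemma}

\begin{proof}
Put $W=\ip wu$. Then $\E W^2=\|w\|_2^2\ge1/m$ and $\E W^4\le3\|w\|_2^4$. H\"older's inequality gives $\E|W|\ge(\E W^2)^{3/2}/(\E W^4)^{1/2}\ge\|w\|_2/\sqrt3$.
\end{proof}

\section{Omitted details in Section~\ref{sec:analysis}}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:est}]
Choose $f_i'\in\F$ with $\|f_i'-f_i\|_\infty\le\delta$, and let $\bar f'=\frac1N\sum_if_i'$. Lemma~\ref{lem:ls} applied to $S_i$ gives $\E\|\hat f_i-f_i\|_\nu^2\le2\delta^2+36\log|\F|/n$. Hence
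\[
\E\|\hat f_i-f_i'\|_\nu^2\le6\delta^2+72\log|\F|/n .
\]
The functions $\phi_i=g^{(0)}+f_i'-\hat f_i$ lie in $\mathcal A$ and have average $\bar f'$. Their empirical variance on $S'$ is
\[
\widehat V=\frac1{|S'|}\sum_{(z,y)\in S'}\frac1N\sum_i\big(\phi_i(z)-\bar f'(z)\big)^2
\le\frac1{|S'|}\sum_{(z,y)\in S'}\frac1N\sum_i\big(f_i'(z)-\hat f_i(z)\big)^2 .
\]
Since $S'$ is independent of the $\hat f_i$, we get $\E\widehat V\le6\delta^2+72\log|\F|/n$.

\textbf{Optimization error.} Let $d_l=\widehat L_{S'}(g^{(l)})-\widehat L_{S'}(\bar f')$. The minimum in \eqref{eq:greedy} is at most the average over the choices $\phi_1,\dots,\phi_N$. Expanding the square, the cross term vanishes, so
\[
\widehat L_{S'}(g^{(l)})\le\widehat L_{S'}\big((1-\alpha_l)g^{(l-1)}+\alpha_l\bar f'\big)+\alpha_l^2\widehat V .
\]
By convexity, $d_l\le(1-\alpha_l)d_{l-1}+\alpha_l^2\widehat V$. Multiplying by $l(l+1)$ gives $l(l+1)d_l\le(l-1)l\,d_{l-1}+4\widehat V$. Summing over $l$ yields
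\begin{equation}\label{eq:opt}
d_m\le\frac{4\widehat V}{m+1}.
\end{equation}

\textbf{Estimation error.} Condition on $S_1,\dots,S_N$. The set $\mathcal A$ is then fixed and has at most $|\F|^2$ elements, each with values in $[-1,2]$. As $\alpha_1=1$, the output is a convex combination of $m$ such elements with fixed weights. It therefore lies in a fixed class of at most $|\F|^{2m}$ functions with values in $[-1,2]$.

Apply Lemma~\ref{lem:ls} to $S'$, for which $\mu=\bar f$. Using $\E[\widehat L_{S'}(\bar f')-\widehat L_{S'}(\bar f)]\le\delta^2$ and \eqref{eq:opt},
\[
\E\|g^{(m)}-\bar f\|_\nu^2\le2\delta^2+\frac8{m+1}\Big(6\delta^2+\frac{72\log|\F|}n\Big)+\frac{72\,m\log|\F|}{nN}.
\]
The claim follows from $1\le\sqrt N\le m\le2\sqrt N$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:individual}]
The times at which agents change epoch depend only on the graphs. In the first two steps we condition on the graphs. All batches of epoch $r-1$ are complete before any agent enters epoch $r$. Given the earlier batches, those of epoch $r$ are therefore independent samples with $z=(x,a)\sim\nu_r$, where $x\sim\mathcal D$ and $a\sim q_r(\cdot\mid x)$. Put $\mathcal E_r=\|\hat g_{r+1}-\bar f\|_{\nu_r}^2$. If $n_r\le T$, the rate assumption gives
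\begin{equation}\label{eq:rate}
\eta_r\,\E\,\mathcal E_r\le\eta_rRn_r^{-2\beta}=\rho_r .
\end{equation}

For a randomized policy $\sigma(a\mid x)$, let $V(\sigma)=\E_{x\sim\mathcal D,\,a\sim\sigma}\bar f(x,a)$ and $\reg(\sigma)=\max_{\sigma'}V(\sigma')-V(\sigma)$. Define $V_r$ and $\reg_r$ in the same way with $\hat g_r$ in place of $\bar f$. Let
\[
B_r=\sup_\sigma\max\big\{\reg(\sigma)-2\reg_r(\sigma),\ \reg_r(\sigma)-2\reg(\sigma)\big\}.
\]
Then $B_r\ge0$ and $B_1\le1$. By \eqref{eq:igw} and $q_r(\hat a_r(x)\mid x)\ge1/K$,
\begin{equation}\label{eq:igwfacts}
\reg_r(q_r)\le\rho_r,\qquad
\E_x\sum_a\frac{\sigma(a\mid x)}{q_r(a\mid x)}\le K+\eta_r\reg_r(\sigma)=\eta_r\big(\rho_r+\reg_r(\sigma)\big).
\end{equation}

\textbf{A recursion for $B_r$.} By Cauchy--Schwarz, $\sigma^2\le\sigma$, \eqref{eq:igwfacts} and $\sqrt{xy}\le x/32+8y$,
\[
|V_{r+1}(\sigma)-V(\sigma)|\le\sqrt{\big(\rho_r+2\reg(\sigma)+B_r\big)\,\eta_r\mathcal E_r}\le\frac{\reg(\sigma)}{16}+W,
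\qquad W:=\frac{\rho_r+B_r}{32}+8\eta_r\mathcal E_r .
\]
Apply this to a maximizer of $V$ and to a maximizer of $V_{r+1}$. It gives $|\max V_{r+1}-\max V|\le W$. Hence $|\reg_{r+1}(\sigma)-\reg(\sigma)|\le\reg(\sigma)/16+2W$ for all $\sigma$, which implies $B_{r+1}\le4W$. By \eqref{eq:rate},
\[
\E B_{r+1}\le\tfrac18\E B_r+33\rho_r .
\]

\textbf{Regret per round.} Since $\rho_r\le2\rho_{r+1}$, induction gives $\E B_r\le8^{-(r-1)}+88\rho_r$ whenever $n_r\le T$. A round played in such an epoch has expected regret
\begin{equation}\label{eq:perround}
\E\reg(q_r)\le2\rho_r+\E B_r\le90\rho_r+8^{-(r-1)} .
\end{equation}

\textbf{Length of an epoch.} Let $t_r^-$ and $t_r^+$ be the rounds at whose end the first and the last agent enter epoch $r$, with $t_1^\pm=0$. Both are stopping times of the graph sequence. For $r\ge2$, some agent holds all batches of epoch $r-1$ at time $t_r^-$, and every other agent advances as soon as they reach it. Hence $t_r^+\le t_r^-+\Phi(t_r^-)$, which also holds for $r=1$.

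All batches of epoch $r$ are full by round $t_r^++2n_r$, so $t_{r+1}^+\le t_r^++2n_r+\Phi(t_r^++2n_r)$. By Lemma~\ref{lem:flood}, an agent spends at most $\E[t_{r+1}^+-t_r^-]\le2n_r+2\tau^*$ rounds in epoch $r$ in expectation.

\textbf{Summation.} Put $y=(KR)^{1/(2\beta)}$, so that $y^\beta=\sqrt{KR}$ and $n_1=\lceil y\rceil$. If $n_1>T$, then $T<y$ and the regret is at most $T\le\sqrt{KR}\,T^{1-\beta}$.

Otherwise $n_1\le1+y\le1+\sqrt{KR}\,T^{1-\beta}$. An epoch $r\ge2$ is reached only if $n_r=2n_{r-1}\le T$. The bound \eqref{eq:perround} does not depend on the graphs, so
\[
\Reg_{i,T}\le\sum_{r:\,n_r\le T}(2n_r+2\tau^*)\big(90\rho_r+8^{-(r-1)}\big).
\]
Over this range, $\sum_rn_r\rho_r\le4\sqrt{KR}\,T^{1-\beta}$ and $\sum_rn_r8^{-(r-1)}\le\frac43n_1$. Also $\rho_r\le2^{-(r-1)\beta}$, so $\sum_r\rho_r\le2/\beta$. Since $\tau^*\ge1$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:upper}]
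By Lemma~\ref{lem:individual}, it suffices to give an estimator with the appropriate rate.

\textbf{Part 1.} Theorem~\ref{thm:upper} gives the first term of the minimum. For the second, run \eqref{eq:greedy} with $\mathcal A=\F$ and $m=\max\{1,\lceil\zeta\sqrt{nN/\log M}\rceil\}$. The proof of \eqref{eq:opt} applies with $\phi_i=f_i$, and now $\widehat V\le\zeta^2$. The output lies in a fixed class of size at most $M^m$. By Lemma~\ref{lem:ls}, for $n\le T$ the error is at most
\[
\frac{8\zeta^2}{m+1}+\frac{36\,m\log M}{nN}\le\frac{44\log M}{nN}\Big(1+\zeta\sqrt{\frac{NT}{\log M}}\Big).
\]
This is a rate with $\beta=\frac12$, and it gives the claim.

\textbf{Part 2.} Let $\delta=1/(NT)$. Round the coordinates of $\theta$ toward zero to multiples of $\delta/d$, and clip the resulting functions to $[0,1]$. This gives a $\delta$-net of $\F$ of log-size at most $Cs\log(2dNT)$. Lemma~\ref{lem:est} on this net gives $\beta=\frac12$ and $R=Cs\log(2dNT)/\sqrt N$.

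Dropping the sparsity constraint gives a class of log-size at most $Cd\log(2dNT)$ that approximates $\bar f$ within $\delta$. By Lemma~\ref{lem:ls}, least squares on $S'$ over this class has $\beta=\frac12$ and $R=Cd\log(2dNT)/N$. Use the better of the two estimators.

\textbf{Part 3.} Let $\beta=1/(2+\gamma)$ and $\delta_j=2^{-j}$. Let $\F_j$ be a $\delta_j$-net with $\log|\F_j|\le c_\F\delta_j^{-\gamma}$, and let $\Pi_jf$ be a nearest point to $f$ in $\F_j$. Let $j_0\le j_1$ be the largest integers with $\delta_{j_0}\ge n^{-\beta}$ and $\delta_{j_1}\ge(nN)^{-\beta}$.

Let $\hat f_i$ minimize $\widehat L_{S_i}$ over $\F_{j_0}$, and put $g^{(0)}=\frac1N\sum_i\hat f_i$. Since $\delta_{j_0}^{-\gamma}/n\le\delta_{j_0}^2$, Lemma~\ref{lem:ls} gives $\E\|\hat f_i-f_i\|_\nu^2\le C\delta_{j_0}^2$. Define the increments
\[
d_{i,j_0}=\Pi_{j_0}f_i-\hat f_i\in\mathcal I_{j_0}:=\F_{j_0}-\F_{j_0},\qquad
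d_{i,j}=\Pi_jf_i-\Pi_{j-1}f_i\in\mathcal I_j:=\F_j-\F_{j-1}\quad(j_0<j\le j_1).
\]
For $j_0\le j\le j_1$ we have $\E\|d_{i,j}\|_\nu^2\le C\delta_j^2$ and $\log|\mathcal I_j|\le2c_\F\delta_j^{-\gamma}$. Put $m_j=\big\lceil(nN\delta_j^{2+\gamma})^{1/2}\big\rceil$, and note that the quantity being rounded is at least $1$. Let $\HH$ consist of the functions
\[
g^{(0)}+\sum_{j=j_0}^{j_1}\frac1{m_j}\sum_{l=1}^{m_j}\psi_{j,l},\qquad\psi_{j,l}\in\mathcal I_j,
\]
clipped to $[0,1]$. The estimator $\hat g$ minimizes $\widehat L_{S'}$ over $\HH$.

To bound the approximation error, draw each $\psi_{j,l}$ independently and uniformly from the list $d_{1,j},\dots,d_{N,j}$. Before clipping, the resulting function has mean $\frac1N\sum_i\Pi_{j_1}f_i$, which is within $\delta_{j_1}$ of $\bar f$. The variances of the independent terms add, and clipping does not increase the distance to $\bar f$. So $\E\min_{g\in\HH}\|g-\bar f\|_\nu^2\le\delta_{j_1}^2+C\sum_j\delta_j^2/m_j$. Applying Lemma~\ref{lem:ls} conditionally on $S_1,\dots,S_N$,
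\[
\E\|\hat g-\bar f\|_\nu^2\le2\delta_{j_1}^2+C\sum_{j=j_0}^{j_1}\Big(\frac{\delta_j^2}{m_j}+\frac{m_j\delta_j^{-\gamma}}{nN}\Big)
\le8(nN)^{-2\beta}+\frac C{\sqrt{nN}}\sum_{j=j_0}^{j_1}\delta_j^{1-\gamma/2}.
\]
The last sum is geometric. For $\gamma<2$ it is dominated by $j=j_0$ and contributes $Cn^{-2\beta}N^{-1/2}$. For $\gamma>2$ it is dominated by $j=j_1$ and contributes $C(nN)^{-2\beta}$. The estimator thus has rate $(CN^{-\min\{1/2,\,2\beta\}},\beta)$.
\end{proof}

In the remaining proofs, a Bernoulli reward $X$ is recorded as the sign $Y=2X-1$.

\begin{proof}[Proof of Lemma~\ref{lem:block}]
The assumptions give $m^2\le N$, $\eps^2\le2^{-11}$ and $\eps^2T\le2^{-11}s$. Let agent $i$ have the function $f_{\theta_i}$, and put $w_b=\frac1N\sum_i\theta_{i,b}$. Encode a decision by $\hat\sigma=1$ if arm $1$ is played and $\hat\sigma=-1$ otherwise. Its regret at the context $(b,u)$ is $\frac\eps4\Delta_b$, where
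\[
\Delta_b=|\ip{w_b}u|-\hat\sigma\ip{w_b}u\in[0,2].
\]

\textbf{Step 1: an offline problem.} Let $Z_i$ consist of $T$ independent triples $(b,u,Y)$, where $(b,u)$ is a context and $Y$ is agent $i$'s reward from arm $1$ at that context. Let $Z=(Z_1,\dots,Z_N)$. The history before any given decision can be simulated from $Z$. At each step of agent $i$, take its next unused triple and present the context. Return $Y$ if arm $1$ is played, and an independent uniform sign otherwise.

Each of the $NT$ decisions of a centralized policy is thus a \emph{rule} $\hat\sigma$: a function of $Z$, a fresh context $(b,u)$ and independent randomness. It suffices to find a prior on $(\theta_1,\dots,\theta_N)$, supported on a small class, under which every rule has large expected loss.

\textbf{Step 2: a hard prior on the full family.} Draw $v$ uniformly from $\{\pm1\}^{s\times m}$. Given $v$, draw $\theta_1,\dots,\theta_N$ independently from the law $Q_v$ under which the blocks are independent and $\theta_b$ is uniform on $\{v_{b,1}e_1,\dots,v_{b,m}e_m\}$. We claim that
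\begin{equation}\label{eq:posterior}
\E\big(\E[v_{b,j}\mid Z]\big)^2\le\tfrac1{64}\qquad\text{for all }b,j.
\end{equation}

Let $v$ and $v'$ differ only in the entry $(b,j)$, and let $P$ and $P'$ be the corresponding laws of $Z_1$. Condition on the block labels of the $T$ triples, and suppose $n$ of them equal $b$. Data in different blocks are then independent, and only the law of block $b$ changes. Its density under $v$, relative to the uniform measure $U$, is
\[
\frac1m\sum_{j'=1}^m\Lambda_{j'},\qquad\Lambda_{j'}=\prod_{t=1}^n\big(1+\eps\,v_{b,j'}Y_tu_{t,j'}\big).
\]
Under $v'$, the factor $\Lambda_j$ is replaced by $\Lambda_j'$, which has the opposite sign in front of $\eps$. By convexity of $x\mapsto1/x$, the conditional $\chi^2$-divergence is at most
\[
\frac1{m^3}\sum_{j'=1}^m\E_U\frac{(\Lambda_j'-\Lambda_j)^2}{\Lambda_{j'}} .
\]
Under $U$, the products $Y_tu_{t,j'}$ are independent uniform signs. A direct computation shows that the expectation equals
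\[
2\Big[\Big(\frac{1+\eps^2}{1-\eps^2}\Big)^n-1\Big]\quad\text{if }j'\ne j,
\qquad\qquad
\Big(\frac{1+3\eps^2}{1-\eps^2}\Big)^n-1\quad\text{if }j'=j.
\]
Both are at most $2[(1+8\eps^2)^n-1]$. Average over $n\sim\mathrm{Bin}(T,1/s)$ and use $e^x-1\le2x$ on $[0,1]$:
\[
\chi^2(P'\,\|\,P)\le\frac2{m^2}\big(e^{8\eps^2T/s}-1\big)\le\frac{32\,\eps^2T}{sm^2}=\frac1{64N}.
\]
Hence the laws $\mathbf P=P^{\otimes N}$ and $\mathbf P'=P'^{\otimes N}$ of $Z$ satisfy $\chi^2(\mathbf P'\|\mathbf P)\le e^{1/64}-1\le\frac1{32}$. Revealing the other entries of $v$ can only increase the left side of \eqref{eq:posterior}. Given those entries, it equals
\[
\sum_Z\frac{(\mathbf P(Z)-\mathbf P'(Z))^2}{2(\mathbf P(Z)+\mathbf P'(Z))}\le\tfrac12\chi^2(\mathbf P'\|\mathbf P)\le\tfrac1{64}.
\]
This proves \eqref{eq:posterior}.

Now fix a block $b$ and a rule. We have $\E[w_b\mid v]=v_b/m$, and $m\le m_N$ gives
\[
\E\|w_b-v_b/m\|_2^2=\frac{m-1}{mN}\le\frac1{64m}.
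\]
The vector $u$ and the randomness of the rule are independent of $(v,w_b,Z)$. By Cauchy--Schwarz and \eqref{eq:posterior},
\[
\E\,\hat\sigma\ip{w_b}u\le\frac1{8\sqrt m}+\frac1m\,\E\big|\ip{\E[v_b\mid Z]}u\big|\le\frac1{8\sqrt m}+\frac1m\sqrt{\frac m{64}}=\frac1{4\sqrt m}.
\]
Agents that use the same feature use the same sign, so $\|w_b\|_1=1$. Lemma~\ref{lem:khin} then gives, for every rule and every $b$,
\begin{equation}\label{eq:ideal}
\E\Delta_b\ge\frac1{4\sqrt m}.
\end{equation}

\textbf{Step 3: a small subfamily.} Let $M_0=512N^36^s$, and draw $\vartheta_1,\dots,\vartheta_{M_0}$ independently and uniformly from $\Theta$. The density $\omega_v$ of $Q_v$ relative to the uniform law on $\Theta$ takes only the values $0$ and $2^s$, so $\E\,\omega_v(\vartheta_1)^2=2^s$. Let $\widehat Q_v$ be the probability measure proportional to $\sum_l\omega_v(\vartheta_l)\delta_{\vartheta_l}$, or the point mass at $\vartheta_1$ if this sum vanishes.

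Fix $v$ and $b$. Given $\theta_1=\theta$, the pair $(Z_1,\theta_{1,b})$ has density
\[
\phi_\theta(Z_1,e)=2m\,\Ind{e=\theta_b}\prod_{t=1}^T\big(1+\eps Y_t\ip{\theta_{b_t}}{u_t}\big)
\]
relative to the uniform measure on its range. All norms in this step refer to that measure. We have $\|\phi_\theta\|_2^2=2m(1+\eps^2)^T\le2me^s$. Put
\[
\phi=\int\phi_\theta\,dQ_v,\qquad\hat\phi=\int\phi_\theta\,d\widehat Q_v,\qquad\tilde\phi=\frac1{M_0}\sum_l\omega_v(\vartheta_l)\phi_{\vartheta_l}.
\]
The function $\tilde\phi$ is an average of $M_0$ i.i.d.\ terms with mean $\phi$, so
\[
\E\|\tilde\phi-\phi\|_1\le\big(\E\|\tilde\phi-\phi\|_2^2\big)^{1/2}\le\sqrt{2m(2e)^s/M_0}.
\]
Also $\tilde\phi=\|\tilde\phi\|_1\,\hat\phi$, which gives $\|\hat\phi-\tilde\phi\|_1=\big|1-\|\tilde\phi\|_1\big|\le\|\tilde\phi-\phi\|_1$. The total variation distance $\frac12\|\hat\phi-\phi\|_1$ is therefore at most $\|\tilde\phi-\phi\|_1$.

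Let $\mathrm{TV}_{v,b}$ be the total variation distance between the laws of $(Z_i,\theta_{i,b})_{i\in[N]}$ under $Q_v^{\otimes N}$ and under $\widehat Q_v^{\otimes N}$. Then
\[
\E\,\mathrm{TV}_{v,b}\le N\sqrt{2m\,6^s/M_0}=\sqrt{\frac m{256N}}\le\frac1{16\sqrt m}.
\]
Fix $\vartheta_1,\dots,\vartheta_{M_0}$ for which the average of $\mathrm{TV}_{v,b}$ over $v$ and $b$ is at most $1/(16\sqrt m)$, and let $\F=\{f_{\vartheta_l}:l\le M_0\}$. This choice does not depend on the rule.

The loss $\Delta_b\in[0,2]$ is a function of $(Z_i,\theta_{i,b})_i$ and independent randomness. Replacing $Q_v$ by $\widehat Q_v$ in \eqref{eq:ideal} thus leaves every rule with $\frac1s\sum_b\E\Delta_b\ge1/(8\sqrt m)$. By Step 1,
\[
\mathfrak R_T(\F)\ge\frac{\eps NT}{32\sqrt m}\ge2^{-11}\sqrt{smNT}.
\]
When $m=1$, each $\widehat Q_v$ is a point mass, so all agents have the same function.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
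Let $\F$ contain all functions of Definition~\ref{def:key} with
\[
m=\big\lceil\sqrt{N/\ell}\,\big\rceil,\qquad\eps^2=\frac{Ks}T,\qquad H=\big\lceil(2^{12}e^{2s+1}N^2K)^2\big\rceil .
\]
Since $1\le\ell\le N$, we have $m\le N$ and $m\le2\sqrt{N/\ell}$. Moreover,
\[
\log|\F|\le\log H+s\log(8N^4)\le20+4s+4\log N+2\log K+s\log(8N^4)\le27s\ell+2\log K .
\]

\textbf{The prior.} Draw the key $h$ uniformly from $[H]$. Independently for each block $b$, form a set $J_b\subset\mathcal J$ by choosing one uniform element from each of the $m$ rows $\{j\}\times[8N^3]$, independently. Given these sets, draw all $\theta_{i,b}$ independently and uniformly from $J_b$. Agent $i$ receives $f_{h,\theta_i}$. Write $\boldsymbol\theta=(\theta_1,\dots,\theta_N)$, which is independent of $h$. We bound the expected regret under this prior, so we may assume that the policy is deterministic.

\textbf{Step 1: a decision is correlated with few keys.} Number the decisions $l=1,\dots,NT$, and let $i(l)$ be the agent served at step $l$. Given the history before step $l$, the chosen arm is a function $A_l(b,u,k)$ of the context. Define
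\[
\psi_{l,h}(b,u)=\PP_k\big(A_l(b,u,k)=k_h\big)-\frac1K,\qquad\kappa_{l,h}=\E_{b,u}|\psi_{l,h}(b,u)|\in[0,1].
\]
These quantities are functions of the history before step $l$.

Fix that history and $(b,u)$. In the space $L^2([K]^H;\mathbb R^K)$ with the uniform measure, consider the maps $k\mapsto e_{k_h}-\frac1K\mathbf 1$ for $h\in[H]$. They are independent and centered, hence orthogonal, and have norm at most $1$. Their inner products with the unit vector $k\mapsto e_{A_l(b,u,k)}$ are the numbers $\psi_{l,h}(b,u)$. Bessel's inequality gives $\sum_h\psi_{l,h}(b,u)^2\le1$. Therefore, on every history,
\begin{equation}\label{eq:bessel}
\frac1H\sum_h\kappa_{l,h}\le H^{-1/2}.
\end{equation}

\textbf{Step 2: small regret requires correlation with the true key.} Put $w_b=\frac1N\sum_ie_{\theta_{i,b}}$, a probability vector with at most $m$ nonzero entries. Then $\bar f=\frac12(1+\eps\Ind{a=k_h}\ip{w_b}u)$. Given $h$, $\boldsymbol\theta$ and the history, the expected regret of step $l$ is
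\begin{equation}\label{eq:step}
\frac\eps2\,\E_{b,u}\Big[\max\{\ip{w_b}u,0\}-\Big(\frac1K+\psi_{l,h}(b,u)\Big)\ip{w_b}u\Big]\ge\frac\eps2\Big(\frac1{4\sqrt m}-\kappa_{l,h}\Big).
\end{equation}
Here we used Lemma~\ref{lem:khin}, the symmetry of $\ip{w_b}u$, and $|\ip{w_b}u|\le1$.

\textbf{Step 3: the data reveal little about the key.} Fix $h$, and set
\[
\Gamma=\frac1{16\eps^2}=\frac T{16Ks},\qquad
\iota_l=\mathbb I\Big\{\sum_{l'\le l}\kappa_{l',h}\le\Gamma\Big\},\qquad
G_h=\{\iota_{NT}=0\}.
\]
The indicator $\iota_l$ is determined before step $l$, is nonincreasing in $l$, and satisfies $\sum_l\iota_l\kappa_{l,h}\le\Gamma$.

Let $\PP_0$ be the law of the history when all rewards are independent uniform signs. Write $(b_l,u_l,k_l)$, $A_l$ and $Y_l$ for the context, arm and reward at step $l$, and define
\[
\Lambda_{\boldsymbol\theta}=\prod_{l=1}^{NT}\lambda_l(\boldsymbol\theta),\qquad
\lambda_l(\boldsymbol\theta)=1+\eps\,\iota_l\,\Ind{A_l=k_{l,h}}\,Y_l\,u_{l,\theta_{i(l),b_l}} .
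\]
This is the density, relative to $\PP_0$, of the process that follows the instance $(h,\boldsymbol\theta)$ while $\iota_l=1$ and has uniform rewards afterwards. The two processes agree before the first step with $\iota_l=0$, and $G_h$ is the event that such a step exists. So under the instance $(h,\boldsymbol\theta)$, the probability of $G_h$ equals $\E_0[\Lambda_{\boldsymbol\theta}\Ind{G_h}]$.

Take two values $\boldsymbol\theta,\boldsymbol\theta'$, and write $i=i(l)$. Under $\PP_0$ the terms linear in $Y_l$ have mean zero, so
\begin{align*}
\E_0\big[\lambda_l(\boldsymbol\theta)\lambda_l(\boldsymbol\theta')\mid\text{history before }l\big]
&=1+\eps^2\iota_l\,\E_{b,u}\Big[\Big(\frac1K+\psi_{l,h}(b,u)\Big)u_{\theta_{i,b}}u_{\theta'_{i,b}}\Big]\\
&\le\exp\Big(\frac1T\sum_b\Ind{\theta_{i,b}=\theta'_{i,b}}+\eps^2\iota_l\kappa_{l,h}\Big),
\end{align*}
where we used $\eps^2/(Ks)=1/T$. Dividing each factor $\lambda_l(\boldsymbol\theta)\lambda_l(\boldsymbol\theta')$ by this predictable bound turns the running product into a nonnegative supermartingale. Each agent is served $T$ times, and $\eps^2\sum_l\iota_l\kappa_{l,h}\le1$ on every history. Hence
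\[
\E_0[\Lambda_{\boldsymbol\theta}\Lambda_{\boldsymbol\theta'}]\le\exp\Big(1+\sum_{b,i}\Ind{\theta_{i,b}=\theta'_{i,b}}\Big).
\]

Now let $\boldsymbol\theta$ and $\boldsymbol\theta'$ be independent draws from the prior, with sets $J_b$ and $J_b'$. Given the sets, the indicators are independent with means $|J_b\cap J_b'|/m^2$. Also $|J_b\cap J'_b|\sim\mathrm{Bin}(m,1/(8N^3))$, independently over $b$. Using $e-1\le2$, $N/m^2\le\ell$ and $m\le N$, each block contributes a factor of at most
\[
\E\exp\Big(\frac{2N|J_b\cap J_b'|}{m^2}\Big)\le\E\,(eN)^{2|J_b\cap J_b'|}\le\Big(1+\frac{e^2N^2}{8N^3}\Big)^m\le e .
\]
So the prior average $\bar\Lambda$ of $\Lambda_{\boldsymbol\theta}$ satisfies $\E_0\bar\Lambda^2\le e^{s+1}$. By Cauchy--Schwarz, the probability of $G_h$ given the key $h$ is at most $\sqrt{e^{s+1}\PP_0(G_h)}$.

\textbf{Step 4: conclusion.} The law $\PP_0$ does not depend on $h$. Markov's inequality and \eqref{eq:bessel} give
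\[
\frac1H\sum_h\PP_0(G_h)\le\frac{NT}{\Gamma\sqrt H}=\frac{16NKs}{\sqrt H}.
\]
By Step 3, Jensen's inequality and the choice of $H$, the event $G_h$ for the true key has probability at most
\[
\Big(\frac{16\,e^{s+1}NKs}{\sqrt H}\Big)^{1/2}\le\frac1{16\sqrt N}.
\]
Since $\Gamma\le T/32$ and $m\le N$, it follows that
\[
\E\sum_l\kappa_{l,h}\le\Gamma+\frac{NT}{16\sqrt N}\le\frac{NT}{8\sqrt m}.
\]
Summing \eqref{eq:step} over $l$, the expected regret is at least
\[
\frac{\eps NT}{16\sqrt m}=\frac{N\sqrt{KsT}}{16\sqrt m}\ge\frac{N^{3/4}\ell^{1/4}\sqrt{KsT}}{16\sqrt2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
First apply Lemma~\ref{lem:block} with $m=m_N$ and $s=\lfloor\log M/(2\log6)\rfloor$. Since $M\ge(512N^3)^2$, we have $512N^36^s\le M$ and $\frac18\log M\le s\le\log M\le T$. In particular $sm^2\le NT$. This gives a class with $\mathfrak R_T(\F)\ge cN^{3/4}\sqrt{T\log M}$.

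Next apply Lemma~\ref{lem:key} with $s=\lfloor\log M/(54\ell)\rfloor$. Since $\log M\ge54\log(eNK)$, we have $s\ge1$, $s\ge\log M/(108\ell)$ and $27s\ell+2\log K\le\log M$. Also $T\ge K\log M>Ks$. This gives a class with $\mathfrak R_T(\F)\ge cN^{3/4}\ell^{-1/4}\sqrt{KT\log M}$. Take the class with the larger bound.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lower}]
All parts use Lemma~\ref{lem:block}. Any two block functions differ by at most $\eps\le m\sqrt{s/(NT)}$ in the supremum norm.

\textbf{Part 1.} Take $s=\lfloor\log M/(2\log6)\rfloor$ as in the previous proof, and
\[
m=\max\Big\{1,\ \min\big\{m_N,\lfloor\zeta\sqrt{NT/s}\rfloor\big\}\Big\}\ge c\,\min\Big\{N,\ 1+\frac{\zeta^2NT}{\log M}\Big\}^{1/2}.
\]
If $m\ge2$, then $\eps\le\zeta$. If $m=1$, the hard instances have identical agents. In both cases the heterogeneity constraint holds.

\textbf{Part 2.} Take $m=\min\{m_N,\lfloor d/s\rfloor\}$. Let $\varphi((b,u),1)=e_b\otimes u$, padded with zeros to dimension $d$, and let $\varphi=0$ on the other arms. Then $f_\theta$ is linear with the $s$-sparse parameter $\eps\theta$, and $sm\ge c\min\{d,s\sqrt N\}$.

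\textbf{Part 3.} A single function is a $\delta$-net when $\delta\ge\eps$. The entropy condition therefore holds as soon as $\log|\F|\le\eps^{-\gamma}$.

First take $m=m_N$ and $s=\lfloor T^{\gamma/(2+\gamma)}/9\rfloor\ge\log(eN)$. Then $\eps^2\le s/T\le T^{-2/(2+\gamma)}$, and
\[
\log|\F|\le\log(512N^36^s)\le9s\le T^{\gamma/(2+\gamma)}\le\eps^{-\gamma}.
\]
The regret is at least $cN^{3/4}T^{(1+\gamma)/(2+\gamma)}$.

Next take $m=1$ and $s=\lfloor(NT)^{\gamma/(2+\gamma)}\rfloor$. Then $\eps^2\le(NT)^{-2/(2+\gamma)}$ and $\log|\F|\le\log|\Theta|\le s\le\eps^{-\gamma}$. The regret is at least $c(NT)^{(1+\gamma)/(2+\gamma)}$. The larger of the two bounds is the claim.
\end{proof}

\end{document}
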